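# Generalized Shortest-Path Routing with Price Scheduling: A Stability Guarantee for Arbitrary Parameters and Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study source routing in queuing networks with Poisson arrivals, exponential servers whose rates do not depend on the job, and preemptive scheduling. Wu, Shu, Zhang and Jin stated a stability guarantee for their generalized shortest-path (GSP) policy on the five-server bridge network, for a parameter range that vanishes as the load $\rho$ approaches one. We keep their routing rule, replace their scheduling rule, and remove both restrictions. A single memoryless scheduler, which uses no rates, stabilizes GSP routing for all parameter values on every network with $\rho<1$. The parameters may be changed online in any way within a bounded set. If the scheduler is given a bound on the parameters, the mean backlog is $O(1/(1-\rho))$. Suppose in addition that there is one origin-destination pair with a unique minimum cut, and that the offered paths are those crossing this cut once. Then the backlog is within $O(\log\frac1{1-\rho})$ of the optimum over all policies. The original scheduling rule cannot be kept: we give a stabilizable bridge network on which the original policy is unstable for every parameter pair that its guarantee admits.

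## 1 Introduction

Learning is a convenient way to tune dynamic routing in communication, manufacturing and transportation networks. It is safe only if the routing rules tried by the learner keep the queues bounded. One would therefore like a large family of rules that are all stable up to capacity.

Wu, Shu, Zhang and Jin [1] proposed such a family. Their GSP policy gives each path a piecewise-linear (PL) cost with parameters $\beta,\gamma$. It sends each arrival to a cheapest path and schedules the servers according to path bottlenecks. Their Theorem 1 asserts that the bridge network is stable if the demand $\lambda$ is below the min-cut capacity $\bar\mu$ and

$$1<\gamma^{2+\Delta_G}<\beta^{2+\Delta_G}<m. \tag{1}$$

Here $\Delta_G\in\{0,1\}$ and $m\in(1,\bar\mu/\lambda]$ are computed from the rates. The range (1) requires model data and shrinks to a point in heavy traffic. The extension to acyclic single-origin-single-destination (SOSD) networks is left open in [1].

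We show that no such range is needed once the servers are scheduled differently. Our scheduler attaches a price to each buffer. The prices are designed so that every path whose backlog is not far above the smallest has *exactly* the lowest entry price. All routing rules that avoid very long paths then share one Lyapunov function.

Several lines of work are related. Xie and Jin [2] state maximal throughput on acyclic networks for an unweighted PL rule with fixed parameters; we do not use that result. Stability during learning is studied in [3, 4] for parallel servers and specific update rules. The schemes of [5, 6] cover networks, but override the learner outside a bounded set of states. Backpressure [7] and virtual-queue source routing [8] attain maximal throughput by prescribing the routing themselves. Zhou, Tan and Shroff [9] prove heavy-traffic optimality for a flexible class of routing rules on parallel servers. Our guarantee covers multi-hop paths and any update rule with bounded parameters, and it never overrides a routing decision.

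The closest technique is due to Naghshvar, Zhuang and Javidi [10]. For hop-by-hop forwarding, they build piecewise-quadratic Lyapunov functions that group queues of comparable size. They show that any priority rule refining the grouping is throughput-optimal. We borrow this grouping idea. Our construction has to group whole paths by total backlog, while separating the buffers of a path so that service is never demanded from an empty one. It also handles tolerances beyond constant factors and yields a sharp heavy-traffic bound.

Scheduling along the gradient of a surrogate function is Meyn's $h$-MaxWeight principle [11], which is known to give logarithmic regret for surrogates built from a workload model. Our surrogate combines isotonic regression [12] with the fact that sorted penalties create ties [13]. The heavy-traffic proof follows the drift method of [14, 15].

The paper makes three contributions:

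1. Stability at every load $\rho<1$, on any topology, for a class of routing rules that contains GSP routing with arbitrary bounded parameters (Theorem 1 and Corollary 1).
2. A logarithmic optimality gap on SOSD networks with a unique minimum cut, when the offered paths are those crossing it once and the scheduler knows a bound on the parameters (Theorem 2).
3. A counterexample to [1, Theorem 1] as stated, which explains the change of scheduler (Theorem 3).

Section 2 defines the model and the policies. Section 3 proves the stability guarantee. Section 4 treats learning and performance, and Section 5 concludes.

## 2 Modeling and formulation

Let $\mathcal N$ be a finite set of exponential servers with rates $\mu_n>0$ and unlimited buffers. There are finitely many job types $c$, such as origin-destination pairs. Type $c$ arrives as a Poisson process of rate $\lambda_c$ and has a finite nonempty set $\mathcal P_c$ of paths. A path $p$ is any sequence of $L_p\ge1$ distinct servers, so the network may contain cycles. Paths of different types count as different. Put

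$$\mathcal P=\bigcup_c\mathcal P_c,\quad P=|\mathcal P|,\quad L=\max_pL_p,\quad \lambda=\sum_c\lambda_c,\quad \Lambda=\lambda+\sum_n\mu_n,\quad \mu_{\min}=\min_n\mu_n .$$

A job receives its path on arrival and keeps it. Buffer $(p,k)$ holds the $x_{p,k}$ jobs of path $p$ that are at its $k$th server. The state is $x=(x_{p,k})$, and $N_p=\sum_kx_{p,k}$ is the backlog of path $p$.

The *load* $\rho$ is the minimum of $\max_n\mu_n^{-1}\sum_{p\ni n}\xi_p$ over flows $\xi\ge0$ with $\sum_{p\in\mathcal P_c}\xi_p=\lambda_c$ for all $c$. The network is *stabilizable* if $\rho<1$.

An SOSD network is a directed graph with a server on each link and one job type. A *cut* is a set of servers that meets every origin-destination path, and $\bar\mu$ is the least total rate of a cut. If all simple paths are offered, then $\rho=\lambda/\bar\mu$ by the max-flow min-cut theorem. The *bridge* has the paths $(1,2)$, $(1,3,5)$ and $(4,5)$.

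The system is driven by independent Poisson clocks, one per type and one per server. An action names a path for the next arrival of each type and at most one nonempty buffer at each server. Actions may be randomized and may depend on the whole past. Let $\mathcal L$ be the generator under the current action, and write

$$\mathsf A[w]=\limsup_{t\to\infty}\frac1t\int_0^t\mathsf E[w(x(s))]\,ds .$$

As in [1], *stability* means that $\mathsf A[\|x\|_1]$ is bounded by a constant independent of the initial state.

The backlog at time $t$ exceeds the initial one by at most a Poisson variable. Hence Dynkin's formula

$$\mathsf E\,w(x(t))=w(x(0))+\int_0^t\mathsf E\,\mathcal Lw(x(s))\,ds$$

holds for every $w$ of at most exponential growth. For such $w\ge0$,

$$\mathcal Lw\le w_2-w_1\quad\Longrightarrow\quad\mathsf A[w_1]\le\mathsf A[w_2]. \tag{2}$$

**Routing.** For $\beta,\gamma\ge1$, define

$$Q_p(x)=\max_{1\le k\le L_p}\beta^{L-k}\sum_{l\le k}x_{p,l}.$$

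The *bottleneck* of $p$ is the server at the last maximizing $k$. Let $\gamma_p=\gamma^{i-1}$ if this server has the $i$th largest of the distinct bottleneck rates of the type. *GSP routing* selects a path that minimizes $\gamma_pQ_p$ over $\mathcal P_c$. On the bridge, this is the routing rule of [1]. It belongs to the following larger class.

**Definition 1 (Tolerant routing).** Let $\Psi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $\Psi(u)\ge u$, and let $D\ge0$. A routing rule is *$(\Psi,D)$-tolerant* if the path $p$ that it names for type $c$ always satisfies

$$N_p\le\max\Big\{D,\ \Psi\Big(\min_{q\in\mathcal P_c}N_q\Big)\Big\}.$$

We have

$$N_p\le\gamma_pQ_p\le\Gamma N_p\qquad\text{whenever }\Gamma\ge\beta^{L-1}\gamma^{P-1}. \tag{3}$$

Thus GSP routing is tolerant with $\Psi(u)=\Gamma u$ and $D=0$.

**Scheduling.** Given $\Psi$, define functions of $s\ge0$ by $f_1=0$ and

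$$g_j(s)=Ls+\frac1j\sum_{i\le j}f_i(s),\qquad f_{j+1}(s)=\Psi(g_j(s)),\qquad F_j(s)=\int_0^sf_j . \tag{4}$$

Let $K$ be the cone of vectors $y$ with $y_{p,1}\ge\dots\ge y_{p,L_p}\ge0$ for every $p$, and set $y_{p,L_p+1}=0$. We call $z_p=y_{p,1}$ the *entry price* of $p$, and $y_{p,k}-y_{p,k+1}$ the *drop* at buffer $(p,k)$.

Within each type, give the paths ranks $r(p)=1,2,\dots$ in nondecreasing order of entry price. Define

$$G(y)=\tfrac12\|y\|_2^2+\sum_{p}F_{r(p)}(z_p),\qquad y(x)=\arg\max_{y\in K}\{\langle x,y\rangle-G(y)\}. \tag{5}$$

The value of $G$ does not depend on how ties are ranked. The proof of Lemma 1 shows that $G$ is strongly convex, so $y(x)$ is well defined.

**Definition 2 (Price scheduling).** Under *$\Psi$-price scheduling*, each nonempty server works on a buffer with the largest drop in $y(x)$ among its nonempty buffers.

This rule is non-idling and memoryless. It uses only the state, the paths and $\Psi$.

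## 3 Stability guarantee for tolerant routing

Our main result is the following.

**Theorem 1.** *Let $\rho<1$, and combine $\Psi$-price scheduling with any $(\Psi,D)$-tolerant routing rule.*

*(a) The network is stable. The bound on $\mathsf A[\|x\|_1]$ depends only on the network, its rates, $\Psi$ and $D$.*

*(b) If $\Psi(u)=\Gamma u$ with $\Gamma\ge1$, then*

$$\mathsf A[\|x\|_1]\le\frac{L\,P^{\Gamma+1}(\lambda D+\Lambda)}{\mu_{\min}(1-\rho)}. \tag{6}$$

Two features distinguish this guarantee from (1). The tolerance is unrelated to the load, so by (3) every pair $(\beta,\gamma)$ is covered up to capacity. Also, the routing rule need not be stationary, and it may even be adversarial. The order $1/(1-\rho)$ cannot be improved, by the lower bound in Theorem 2.

The function $\Psi$ may grow arbitrarily fast, but it must be finite. Take two parallel unit-rate servers, initially empty, and send a job to server 2 exactly when $N_2<k$. This rule would be tolerant with $D=k$ if $\Psi$ were infinite on $[k,\infty)$. Split the merged sequence of arrivals and rings of clock 2 into blocks of $k+1$ events. For $\lambda\le2$, a block has no arrival with probability at least $3^{-k-1}$. Since $N_2\le k$, such a block wastes a ring. The throughput is therefore at most $2-3^{-k-1}/(k+1)$ under every scheduler.

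The Lyapunov function for Theorem 1 is the optimal value in (5):

$$V(x)=\max_{y\in K}\{\langle x,y\rangle-G(y)\}.$$

Its essential property is part (iii) of the next lemma.

**Lemma 1.** *Let $x$ be a state, $y=y(x)$ and $\zeta=\max_pz_p$.*

*(i) For every vector $h$, we have $0\le V(x+h)-V(x)-\langle h,y\rangle\le\frac12\|h\|_2^2$. Moreover, $\frac12\|y\|_2^2\le V(x)\le\frac12\|x\|_2^2$.*

*(ii) A buffer with a positive drop is nonempty, and $z_p\le N_p$ for all $p$.*

*(iii) If $p\in\mathcal P_c$ and $N_p\le\Psi(\min_{q\in\mathcal P_c}N_q)$, then $z_p=\min_{q\in\mathcal P_c}z_q$.*

*(iv) $\|x\|_1\le Pg_P(\zeta)$.*

*Proof.* The functions $f_j,g_j$ are continuous, nonnegative and nondecreasing in $s$. They are also nondecreasing in $j$. Indeed $f_1\le f_2$, and $f_1\le\dots\le f_{j+1}$ implies $g_j\le g_{j+1}$, hence $f_{j+1}\le f_{j+2}$. For $i<j$ and $u\le v$, it follows that

$$F_i(u)+F_j(v)-F_i(v)-F_j(u)=\int_u^v(f_j-f_i)\ge0 .$$

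So the sorted ranking maximizes $\sum_pF_{r(p)}(z_p)$ over all rankings within types. This term is therefore a maximum of convex functions, and $G$ is 1-strongly convex. The maximizer in (5) exists, is unique, and satisfies

$$\langle x,y'\rangle-G(y')\le V(x)-\tfrac12\|y'-y\|_2^2\qquad(y'\in K). \tag{7}$$

(i) Using $y$ as a candidate at $x+h$ gives the first inequality. For the second, add $\langle h,y'\rangle$ to (7) and maximize over $y'$. The bounds on $V(x)$ follow from (7) with $y'=0$ and from $G(y')\ge\frac12\|y'\|_2^2$.

For the other parts, we move $y$ slightly inside $K$ in a way that keeps one ranking sorted. The directional derivative of the objective can then be computed from (5) with that ranking, and it must be nonpositive. When we lower one entry price, we give its path the lowest rank among those tied with it.

(ii) If the drop at $(p,k)$ is positive, we may lower $y_{p,k}$ alone. This gives $x_{p,k}\ge y_{p,k}>0$. If $z_p>0$, apply this to the last $k$ with $y_{p,k}=z_p$ to get $N_p\ge z_p$.

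(iii) Let $s$ be the lowest entry price of type $c$. Let $J$ be the set of paths attaining it, and let $j=|J|$. Raising all prices on all paths of $J$ by the same amount gives

$$\sum_{q\in J}N_q\le jLs+\sum_{i\le j}f_i(s)=j\,g_j(s).$$

Hence $\Psi(\min_{q\in\mathcal P_c}N_q)\le f_{j+1}(s)$.

Now let $p\in\mathcal P_c\setminus J$, so that $z_p>s$ and $r(p)\ge j+1$. Lowering together all prices on $p$ that equal $z_p$ gives

$$N_p\ge z_p+f_{r(p)}(z_p)>f_{j+1}(s).$$

Such a path does not satisfy the hypothesis of (iii).

(iv) Raising all prices together gives $\|x\|_1\le\sum_c|\mathcal P_c|\,g_{|\mathcal P_c|}(\zeta)\le Pg_P(\zeta)$. ∎

*Proof of Theorem 1.* Let $\pi_n$ be the largest drop among the buffers of server $n$, or zero if it has none. By Lemma 1(ii), a nonempty server works on a buffer with drop $\pi_n$, and an empty server has $\pi_n=0$. By (ii) and (iii), the path named for type $c$ has entry price at most $D+\min_{q\in\mathcal P_c}z_q$. Every transition $h$ has $\|h\|_2^2\le2$. With $B=\lambda D+\Lambda$, part (i) yields

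$$\mathcal LV\le\sum_c\lambda_c\min_{q\in\mathcal P_c}z_q-\sum_n\mu_n\pi_n+B. \tag{8}$$

The drops along a path sum to its entry price, so $z_p\le\sum_{n\in p}\pi_n$. For a flow $\xi$ attaining the load,

$$\sum_c\lambda_c\min_{q\in\mathcal P_c}z_q\le\sum_p\xi_pz_p\le\sum_n\pi_n\sum_{p\ni n}\xi_p\le\rho\sum_n\mu_n\pi_n .$$

Also $\sum_n\mu_n\pi_n\ge\mu_{\min}\zeta$. With $\eta=\mu_{\min}(1-\rho)$, we obtain in every state

$$\mathcal LV\le-\eta\zeta+B. \tag{9}$$

(a) By Lemma 1(i), a transition changes $V$ by at most $\zeta+1$, and $(\zeta+1)^2\le4V+2$. Therefore

$$\mathcal L(V^2)\le2V\mathcal LV+\Lambda(\zeta+1)^2\le(2B+4\Lambda-2\eta\zeta)V+2\Lambda .$$

By (iv), the coefficient of $V$ is at most $-1$ outside a finite set of states. The candidate $y=\mathbf 1$ shows that $V\ge\|x\|_1-G(\mathbf 1)$. Thus $\mathcal L(V^2)\le-\|x\|_1+C$, with $C$ independent of the routing rule, and (2) applies.

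(b) From (4),

$$(j+1)g_{j+1}(s)=Ls+(j+\Gamma)g_j(s)\le(j+1+\Gamma)g_j(s).$$

Hence $g_P(s)\le Ls\prod_{j=2}^P(1+\Gamma/j)\le LP^\Gamma s$. By (2) and (9), $\mathsf A[\zeta]\le B/\eta$. Lemma 1(iv) now gives (6). ∎

## 4 Learning and performance of GSP routing

### 4.1 Online computation of GSP parameters

The policy iteration of [1] must estimate the rates in order to enforce (1). Under price scheduling this constraint can be dropped, and learning may run on the live system.

**Corollary 1.** *Let $\rho<1$.*

*(a) Price scheduling with $\Psi(u)=u+u^2$ stabilizes GSP routing for all $\beta,\gamma\ge1$. This remains true if $\beta$, $\gamma$ and the rate estimates that define $\gamma_p$ depend arbitrarily on the past, provided that $\beta,\gamma$ stay below a deterministic bound. The scheduler need not know this bound. If it does, it may use $\Psi(u)=\Gamma u$ with $\Gamma$ as in (3), and then (6) holds with $D=0$.*

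*(b) Suppose that arrivals join a path minimizing a learned cost $\hat Q_p(t)$ with*

$$q_-(N_p)\le\hat Q_p(t)\le q_+(N_p),$$

*where $q_-\le q_+$ are continuous, strictly increasing and unbounded on $[0,\infty)$. Then price scheduling with $\Psi=q_-^{-1}\circ q_+$ stabilizes the network.*

*Proof.* In (a), inequality (3) holds at all times with a single $\Gamma$, and $\Gamma u\le\max\{\Gamma^2,u+u^2\}$. Apply Theorem 1(a) with $D=\Gamma^2$, or Theorem 1(b) with $D=0$. In (b), the chosen path satisfies $q_-(N_p)\le q_+(\min_qN_q)$, so the rule is $(\Psi,0)$-tolerant. ∎

Part (b) covers, for example, a neural network whose outputs are clipped to the two envelopes.

### 4.2 Comparison with the optimal policy

**Theorem 2.** *Consider an SOSD network with $\epsilon=\bar\mu-\lambda>0$. Every policy, on any set of paths, has $\mathsf A[\|x\|_1]\ge\lambda/\epsilon$.*

*Suppose that the minimum cut $M$ is unique, and that $\mathcal P$ consists of the simple paths that meet $M$ exactly once. Let $\Psi(u)=\Gamma u$. There are $C,\epsilon_0>0$, depending only on the graph, the service rates, $\Gamma$ and $D$, with the following property. For $\epsilon<\epsilon_0$, $\Psi$-price scheduling with any $(\Psi,D)$-tolerant routing rule gives*

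$$\mathsf A[\|x\|_1]\le\frac\lambda\epsilon+C\log\frac{\bar\mu}\epsilon .$$

In this setting, every fixed pair $(\beta,\gamma)$ is asymptotically optimal as $\lambda\uparrow\bar\mu$. On the bridge, $\mathcal P$ contains all three paths unless $M=\{1,5\}$. In general, discarding the other paths requires knowledge of $M$.

*Proof.* Fix a minimum cut, and count the jobs that have not yet completed a service in it. This count rises at each arrival and can fall only when a clock of the cut rings. It therefore dominates an initially empty $M/M/1$ queue with rates $\lambda,\bar\mu$, whose mean tends to $\lambda/\epsilon$. This proves the lower bound.

For the upper bound, $C$ denotes constants with the stated dependence. Note that $B$ and $\Lambda$ are bounded uniformly in $\epsilon$.

*Step 1: a sharper drift bound.* Send a small flow $\tau>0$ along each path of $\mathcal P$ and subtract it from the capacities. Subtract a further $\tau$ at each server outside $M$. For small $\tau$, the cut $M$ remains minimum, now with capacity $\bar\mu-P\tau$. A maximum flow of the reduced network, decomposed into simple paths, has this value. It must therefore saturate $M$ and use only paths that meet $M$ once.

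Adding the two flows gives $\xi_p\ge\tau$ with $\sum_p\xi_p=\bar\mu$. This flow saturates $M$ and leaves slack at least $\tau$ at every other server.

Let $\chi_{p,k}=1$ if the $k$th server of $p$ is in $M$ or precedes it, and $\chi_{p,k}=0$ otherwise. Put

$$W=\langle\chi,x\rangle,\qquad z=\min_pz_p,\qquad d=\|y-z\chi\|_\infty .$$

If $\chi_{p,k}=1$, then $y_{p,k}$ equals $z_p$ minus drops at servers outside $M$. Otherwise $y_{p,k}$ is a sum of such drops. Hence $d\le\sum_p(z_p-z)+\sum_{n\notin M}\pi_n$, and

$$\sum_n\mu_n\pi_n\ge\sum_p\xi_pz_p+\tau\sum_{n\notin M}\pi_n\ge\bar\mu z+\tau d .$$

By (8),

$$\mathcal LV\le-\epsilon z-\tau d+B. \tag{10}$$

*Step 2: removing the workload.* For a sorted ranking, $G(y)=\frac12\|y\|_\omega^2$. This is the weighted Euclidean norm with $\omega_{p,1}=1+f_{r(p)}(1)$ and all other weights equal to 1. The number $\kappa=\|\chi\|_\omega^2\ge1$ does not depend on the ranking. Put $s=W/\kappa$. By (7) with $y'=s\chi$, we may define $U\ge0$ by

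$$U^2=V-\frac{W^2}{2\kappa}\ \ge\ \tfrac12\|y-s\chi\|_2^2. \tag{11}$$

In particular, $|z-s|\le\sqrt2\,U$ and $d\le2\sqrt2\,U$. Optimality of $y$ under scaling gives $\langle x,y\rangle=\|y\|_\omega^2$, so $V=\frac12\|y\|_\omega^2$. We distinguish two cases.

*Case 1: every buffer at a server of $M$ has a positive drop.* Then $y+t\chi\in K$ for small $|t|$, with the same ranking. Optimality gives $W=\langle y,\chi\rangle_\omega$, and so

$$U^2=\tfrac12\min_t\|y-t\chi\|_\omega^2\le Cd^2 .$$

The direction $\mathbf 1-\chi$ is also feasible. It gives $\|x\|_1-W\le\langle y,\mathbf 1-\chi\rangle\le Cd$.

*Case 2: some buffer $(p,k)$ at a server of $M$ has zero drop.* Then $z-d\le y_{p,k}=y_{p,k+1}\le d$, so $\zeta\le3d$. Hence $U^2\le V\le Cd^2$, and $\|x\|_1\le Cd$ by Lemma 1(iv).

Let $I$ be the total rate of the empty servers in $M$. Each server of $M$ lies on a path of $\mathcal P$, so $I>0$ forces Case 2 by Lemma 1(ii). In every state, therefore,

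$$U\le Cd,\qquad\|x\|_1-W\le CU,\qquad WI\le CUI. \tag{12}$$

*Step 3: an exponential moment.* We have $\mathcal LW=I-\epsilon$, and thus $\mathcal L(W^2)\ge2W\mathcal LW\ge-2\epsilon W$. By (10)–(12), there is $\alpha>0$ such that for all small $\epsilon$,

$$\mathcal L(U^2)\le\epsilon(s-z)-\tau d+B\le-2\alpha U+B .$$

Since $\mathcal L(U^2)\ge2U\mathcal LU$, we get $\mathcal LU\le-\alpha/2$ whenever $U\ge B/\alpha$.

By Lemma 1(i), a transition $h$ changes $U^2$ by $\langle h,y-s\chi\rangle$ plus a term of size at most 1. By (11), this change is at most $2U+1$ in size. Hence $U$ changes by at most 3. For a small constant $\theta\in(0,1/3]$, the inequality $e^t\le1+t+t^2$ on $[-1,1]$ gives

$$\mathcal Le^{\theta U}\le e^{\theta U}(\theta\mathcal LU+9\Lambda\theta^2)\le-\tfrac14\theta\alpha\,e^{\theta U}+C .$$

By (2), $\mathsf A[e^{\theta U}]\le C$.

*Step 4: the mean workload.* By (10), $\mathsf EV(x(t))\le V(x(0))+Bt$. By (11), this implies $\mathsf EW(x(t))=O(\sqrt t)$. Dynkin's formula for $W$ then gives $\mathsf A[I]=\epsilon$. For every $u\ge0$,

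$$UI\le uI+\bar\mu U\,\mathbb I\{U>u\}\le uI+Ce^{-\theta u/2}e^{\theta U}.$$

Take $u=(2/\theta)\log(\bar\mu/\epsilon)$. With (12), this yields $\mathsf A[WI]\le C\epsilon\log(\bar\mu/\epsilon)$. Finally,

$$\mathcal L\,\tfrac12W(W+1)=\lambda(W+1)-(\bar\mu-I)W=\lambda-\epsilon W+WI .$$

By (2), $\epsilon\,\mathsf A[W]\le\lambda+\mathsf A[WI]$. Since $\mathsf A[\|x\|_1-W]\le C\,\mathsf A[U]\le C$, the theorem follows. ∎

### 4.3 Comparison with bottleneck scheduling

Under the scheduling rule of [1], servers 2, 3 and 4 of the bridge work whenever they are nonempty. Servers 1 and 5 serve the path with the largest $Q_p$ among those whose bottleneck they are. For these two servers we use only one property: a path with strictly largest $Q_p$ is served at its bottleneck. The next result thus holds however ties are broken, and whatever these servers do when they are not bottlenecks.

**Theorem 3.** *On the bridge, let $\mu_1=\mu_5=1$, $\mu_2=\mu_3=\mu_4=1000$ and $\lambda=1.999<\bar\mu=2$. For every $\beta\in(1,2]$ and $\gamma\ge1$, GSP routing with bottleneck scheduling satisfies*

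$$\liminf_{t\to\infty}\frac{\mathsf E\|x(t)\|_1}{t}>0 .$$

Here $1<m\le2/1.999$, so the range (1) is nonempty and all of it is unstable.

The drift computation in [1] treats each $Q_p$ as linear across a transition. This fails where the first and last pieces of $Q_{135}$ tie. There, a service at server 1 or 5 lowers one piece and leaves the maximum unchanged.

*Proof.* Write $x_n^p$ for the number of jobs of path $p$ at server $n$, and let $\epsilon=10^{-3}$. Define

$$R=\max\{\beta^2x_1^{135},N_{135}\},\qquad u=x_1^{12}-R/\beta^2,\qquad v=N_{45}-R/\beta,$$

$$Y=x_1^{12}+N_{45}+\tfrac23(x_1^{135}+N_{135}),\qquad Z=x_2^{12}+x_3^{135}+x_4^{45}.$$

Let $\varphi(s)=s^2$ for $|s|\le2$, and $\varphi(s)=4|s|-4$ otherwise. This function is convex and 4-Lipschitz. Set

$$H=\tfrac32\varphi(u+v)-|u-v|,\qquad\Phi=H+240\,Y-Z/10 .$$

We show that $\mathcal L\Phi\ge1$ always.

Services at servers 2, 3 and 4 do not change $u$, $v$ or $Y$. The other transitions have total rate at most 4. Each of them either changes one of $x_1^{12},N_{45}$ by 1, or changes $R$ by at most $\beta^2$. As $\beta\le2$, it changes $u+v$ by at most 3 and $u-v$ by at most 1. So $H$ changes by at most 19, and $\mathcal LH\ge-76$. Also

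$$\mathcal LZ\le3-1000\,\mathbb I\{Z>0\}.$$

Call an action *efficient* if the next arrival avoids path $135$, server 1 serves a job of path $12$, and server 5 serves a job of path $45$. An efficient action has $\mathcal LY=-\epsilon$. Every other action has $\mathcal LY\ge\frac13-\epsilon$.

*Case 1: $Z>0$.* Then $\mathcal L\Phi\ge-76-0.24+99.7>1$.

*Case 2: $Z=0$ and the action is not efficient.* Then $\mathcal L\Phi\ge-76+79.76-0.3>1$.

*Case 3: $Z=0$ and the action is efficient.* Now $x_1^{12},x_5^{45}\ge1$, and every bottleneck is server 1 or 5. These servers have equal rates, so all weights $\gamma_p$ equal 1. Moreover,

$$Q_{135}=R,\qquad Q_{12}=R+\beta^2u,\qquad Q_{45}=R+\beta v .$$

If $u,v>0$, the arrival would join path $135$. If $u,v<0$, server 1 or 5 would serve that path. Both contradict efficiency, so $uv\le0$ and $|u+v|\le|u-v|$.

No transition changes $R$. Each of $u,v$ falls by one at rate 1, and one of them rises by one at rate $2-\epsilon$. With $s=u+v$,

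$$\mathcal L\varphi(u+v)\ge2[\varphi(s+1)-2\varphi(s)+\varphi(s-1)]-4\epsilon .$$

The bracket is nonnegative, and it equals 2 if $|s|\le1$.

If $|u-v|<1$, then $|s|<1$ and $\mathcal L|u-v|\le4$. Hence $\mathcal LH\ge2-6\epsilon$.

If $|u-v|\ge1$, the two services cancel in $\mathcal L|u-v|$. Since $uv\le0$, the difference $Q_{12}-Q_{45}$ has the sign of $u-v$. The arrival therefore raises the smaller of $u,v$. Thus $\mathcal L|u-v|=-(2-\epsilon)$ and $\mathcal LH\ge2-7\epsilon$.

In both situations, $\mathcal L\Phi\ge1.993-0.24-0.3>1$.

Dynkin's formula gives $\mathsf E\Phi(x(t))\ge\Phi(x(0))+t$. Since $\Phi\le C\|x\|_1$, the claim follows. ∎

## 5 Concluding remarks

Under price scheduling, GSP routing is stable at every load below one, on every topology, and for all bounded parameter trajectories. The reason is that a sorted penalty gives all acceptable paths the same entry price, so one drift inequality covers every choice of the learner.

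The approach has costs. The scheduler is centralized and solves a strongly convex program with one variable per buffer. The constant in (6) grows quickly with $\Gamma$, and we do not claim that it is sharp. We also do not address convergence of the learned parameters.

Two questions remain open: whether the constant can be made polynomial in $\Gamma$, and what the best heavy-traffic constant is when the minimum cut is not unique or an offered path crosses it more than once.
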